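# On the price of local information in the tradeoff of service cost and delay for state dependent M/M/1 queues in series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ exponential servers in series, either fed by a Poisson stream of rate $\lambda$ or closed into a cycle with throughput $\lambda$. Each server chooses its rate as a function of the current queue lengths. The servers have a common convex cost, twice continuously differentiable near $\lambda$ with positive second derivative at $\lambda$. We compare the best centralized policy with the best policy in which each server sees only $r$ queues on either side. The comparison is made in the Berry–Gallager regime, where $n$ is fixed and the average cost decreases to its minimum.

We prove that locality multiplies the excess cost needed for a given average delay by $1+\Theta(r^{-2})$, with absolute constants. This holds for every cycle with $n\ge4r$ and, for each $r$, for every sufficiently long open line. The lower bound covers all local functions of the current state, with no monotonicity, smoothness or symmetry assumption. Policies with memory are not covered. The upper bound comes from a weighted multi-hop backpressure rule.

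## 1 Introduction

We consider a flow of customers through $n$ exponential servers in series. Each server can change its speed, and running at rate $\mu$ costs $c(\mu)$ per unit time. Examples are a multi-hop wireless route with power control and a production line with adjustable machines. At throughput $\lambda$, convexity forces an average cost of at least $c(\lambda)$ per server. To approach this value the servers must run at nearly constant speed, which requires long queues.

For one server with $c''(\lambda)>0$, Vineeth and Mukherji [1] showed that a monotone policy with excess cost $V$ has average queue length $\Omega(1/\sqrt V)$. In a network, information is a further resource, since a server that sees other queues can plan its rate better. We therefore consider the problem

$$
\begin{aligned}
\text{minimize}\quad&\text{the excess cost per server},\\
\text{such that}\quad&\text{the average queue length per server is at most }L,\\
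&\text{and each rate depends only on the current lengths of }r\text{ queues on either side.}
\end{aligned}\tag{1}
$$

Let $V_{n,r}(L)$ be its value, with $r=\infty$ for centralized control. We show that, for a smooth cost with $c''(\lambda)>0$, long networks and then large $L$,

$$
\frac{V_{n,r}(L)}{V_{n,\infty}(L)}=1+\Theta\!\left(\frac1{r^2}\right).
$$

In this regime no fixed radius is asymptotically optimal, and the loss is not exponentially small in the radius. A relative loss $\epsilon$ requires a radius of order $\epsilon^{-1/2}$, and that radius suffices.

The upper bound is built from the rule

$$
\mu_i=\lambda\Big(1+\sum_{l=1}^r\theta_l\Big[\frac1{q_{i+1}+\dots+q_{i+l}}-\frac1{q_{i-l+1}+\dots+q_i}\Big]\Big),
$$

with explicit weights $1\le\theta_l\le3$. The rule has to be modified near empty queues and, on the open line, to absorb the fluctuations of the arrivals.

### 1.1 Related work

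The square root law is due to Berry and Gallager [2]. Neely [3] extended it to multiuser downlinks, with a logarithmic gap. Qu and Varma [4] obtain matching orders for a single queue with controlled arrivals, without a monotonicity assumption. For queues in series, Rosberg, Varaiya and Walrand [5] and Weber and Stidham [6] establish structural properties of optimal policies. Vaze and Nair [7] bound competitive ratios for speed scaling, and Stolyar [8] analyses a long line under one particular backpressure rule.

The dependence of performance on the information radius has been studied in networked control. Qu, Wierman and Li [9] prove exponential decay of influence in discounted networked Markov decision problems. Shin et al. [10] prove an exponentially small loss for local state feedback in uniformly stabilizable and detectable linear-quadratic systems. Bamieh et al. [11] show limitations of local feedback in linear consensus and platoon models. We know of no earlier matching bounds in $r$ for a queueing network.

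Several ingredients are classical.

- Ergodic control with quadratic cost is linked to Schrödinger ground states [12]. Our centralized benchmark is the ground state energy of Girardeau's gas [13], and its drift is that of Dyson's circular Brownian motion [14]. Lattice versions appear in [15], and a link between tandem queues and non-colliding walks appears in [16]. We claim no novelty for this benchmark.
- Our lower bound combines a slowly varying deformation, in the manner of Mermin and Wagner [17], with the integration by parts behind the van Trees inequality [18].
- Our trial densities are reweighted versions of the truncated Calogero–Sutherland states [19].
- The treatment of Poisson arrivals is a stationary variant of the relative entropy method [20].

### 1.2 Overview and contributions

Section 2 defines the two networks, CYCLE and LINE. Section 3 states the main theorem and a scaling limit that preserves locality. Section 4 contains the two central estimates: every local control loses order $r^{-2}$, and a finite-range control loses no more. Section 5 transfers both estimates to the open line. Section 6 concludes. Longer proofs are in the appendix.

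### 1.3 Notation and conventions

The letter $C$ denotes a finite constant that may change between lines. We write $\|\cdot\|_t$ for the $L^t$ norm under the probability law in use, and $\|\cdot\|$ when $t=2$. The closure of $C_c^\infty(\mathcal X)$ in the Sobolev space $H^1$ is $H_0^1(\mathcal X)$. Unit vectors are $\mathbf e_i$, and $\pi$ is the circle constant. Finally,

$$
\Sigma_m=\Big\{q\in(0,\infty)^m:\sum_iq_i=m\Big\},\qquad \kappa_m^*=\frac{\pi^2}3\Big(1-\frac1{m^2}\Big).
$$

## 2 System model

Station $i\in\{1,\dots,n\}$ holds $q_i$ customers. In state $q$ it completes a service at rate $\mu_i(q)\in[0,\mu_{\max}]$, where $\mu_i(q)=0$ if $q_i=0$. A completion changes the state by $d_i=\mathbf e_{i+1}-\mathbf e_i$.

**LINE.** Customers arrive as a Poisson process of rate $\lambda$ and leave after station $n$. We regard the source as station $0$, with $\mu_0\equiv\lambda$. Here $d_0=\mathbf e_1$ and $d_n=-\mathbf e_n$.

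**CYCLE.** Indices are taken modulo $n$, and a fixed number of customers circulate.

In both networks $\sum_id_i=0$. We write $\partial_i$ for the derivative in direction $d_i$. The cost satisfies:

**C1:** $c$ is convex and continuous on $[0,\mu_{\max}]$, and $0<\lambda<\mu_{\max}$.

**C2:** $c$ is twice continuously differentiable near $\lambda$, and $c''(\lambda)>0$.

Put $\Phi(\mu)=c(\mu)-c(\lambda)-c'(\lambda)(\mu-\lambda)$ and $\sigma=\lambda^2c''(\lambda)/2$. By C1 and C2, $\Phi(\mu)$ lies between two positive multiples of $(\mu-\lambda)^2$.

## 3 Problem formulation

A *policy* consists of rate functions and a stationary distribution of the resulting chain. It has *radius $r$* if each $\mu_i$ depends only on $q_{i-r+1},\dots,q_{i+r}$, omitting queues that do not exist. Different stations may use different functions. Radius $\infty$ means no restriction.

For LINE we require $\sum_i\mathbb Eq_i\le nL$. Flow conservation then gives $\mathbb E\mu_i=\lambda$. For CYCLE we take $nL$ customers and require $\mathbb E\mu_i=\lambda$. The value of (1) is

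$$
V_{n,r}(L)=\inf\Big\{\frac1n\sum_{i=1}^n\mathbb Ec(\mu_i)-c(\lambda)\Big\}=\inf\frac1n\sum_{i=1}^n\mathbb E\Phi(\mu_i),
$$

taken over such policies of radius $r$. For LINE, let $Q_{n,r}(V)=\inf\{L:V_{n,r}(L)\le V\}$. By Little's law the corresponding end-to-end delay is $nQ_{n,r}(V)/\lambda$.

**Theorem 3.1.** *There are absolute constants $0<C_1<C_2$ with the following property. Assume C1 and C2, and fix $r\ge1$. For CYCLE let $n\ge4r$, and for LINE let $n$ be sufficiently large. Then, for each such $n$ and all sufficiently large $L$,*

$$
1+\frac{C_1}{r^2}\le\frac{V_{n,r}(L)}{V_{n,\infty}(L)}\le1+\frac{C_2}{r^2}.
$$

*For LINE, the same bounds hold for $Q_{n,r}(V)/Q_{n,\infty}(V)$ for all sufficiently small $V>0$.*

We work with $\underline\kappa_{n,r}$ and $\overline\kappa_{n,r}$, the lower and upper limits of $L^2V_{n,r}(L)/\sigma$ as $L\to\infty$. Let $\mathcal X=(0,\infty)^n$ for LINE and $\mathcal X=\Sigma_n$ for CYCLE.

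**Lemma 3.2.** *Fix $n$. Consider a sequence of policies with $L\to\infty$, $\sum_i\mathbb Eq_i=O(L)$ and $\sum_i\mathbb E(\mu_i-\lambda)^2=O(L^{-2})$. Along a subsequence, $q/L$ converges in law to a density $\psi^2$, with $0\le\psi\in H_0^1(\mathcal X)$. There are $u_i\in L^2(\psi^2)$, with $u_0=0$ for LINE, such that:*

*(a) $\mathbb E[L(\mu_i/\lambda-1)f(q/L)]\to\int u_if\psi^2$ for bounded continuous $f$, and $\liminf L^2\mathbb E\Phi(\mu_i)\ge\sigma\int u_i^2\psi^2$.*

*(b) Let $\mathcal G$ be the $L^2(\psi^2)$ closure of the vectors $(\partial_if)_i$, where $f$ is smooth and compactly supported in the affine hull of $\mathcal X$. Then $(\partial_i\psi/\psi)_i$ is the orthogonal projection of $(u_i)_i$ on $\mathcal G$.*

*(c) If the policies have radius $r$, so does $u$.*

The proof is in Appendix A.1.

## 4 Analysis of CYCLE

Extend $q\in(0,\infty)^m$ periodically. Put $T=q_1+\dots+q_m$, $s_{ij}=q_{i+1}+\dots+q_j$ and

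$$
h^*=\sum_{1\le i<j\le m}\log\sin\frac{\pi s_{ij}}T .
$$

The cyclic derivatives $\partial_i$ preserve $T$. The partial fraction expansion of the cotangent gives

$$
u_i^*:=\partial_ih^*=\sum_{l\ge1}\Big(\frac1{s_{i,i+l}}-\frac1{s_{i-l,i}}\Big),\qquad
\partial_ju_i^*=\sum_{k\in\mathbb Z}\frac1{(s_{ij}+kT)^2}\quad(i<j<i+m).\tag{2}
$$

The function $e^{h^*}$ is a multiple of the determinant $\det[e^{2\pi\mathrm iks_{0j}/T}]$, where $k=-\frac{m-1}2,\dots,\frac{m-1}2$. Hence $-\sum_i\partial_i^2e^{h^*}=m\kappa_m^*(m/T)^2e^{h^*}$.

Let $\Psi^2$ be a probability density, with $\Psi\ge0$ in $H_0^1(\Sigma_m)$ or in $H_0^1((0,\infty)^m)$. Put $S_i=\partial_i\Psi/\Psi$. Under $\Psi^2$,

$$
\mathbb Eq_i^{-2}\le4\,\mathbb ES_i^2,\qquad
\sum_i\mathbb ES_i^2=m\kappa_m^*\,\mathbb E(m/T)^2+\sum_i\mathbb E(S_i-u_i^*)^2.\tag{3}
$$

The first statement is Hardy's inequality along $d_i$. The second is integration by parts when $\Psi\in C_c^\infty$. It extends to $H_0^1$ by the first, because $|u_i^*|\le C\sum_jq_j^{-1}$.

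### 4.1 Asymptotic lower bound

**Proposition 4.1.** *Let $\Psi$ be as above, with $\mathbb ET\le m$. For any $u_i\in L^2(\Psi^2)$,*

$$
\epsilon:=\frac1m\sum_i\mathbb E\big[(u_i-S_i)^2+S_i^2\big]-\kappa_m^*\ge0.
$$

*If $u$ has radius $r$ and $m\ge4r$, then $\epsilon\ge\epsilon_0/r^2$, where $\epsilon_0=2\cdot10^{-5}$.*

The proof is in Appendix A.2.

**Observations regarding the bound.** Shift customers smoothly among the $2r$ queues just beyond the view of station $i$. This changes $u_i^*$ by order $1/r$ and leaves every local $u_i$ unchanged. Under any nearly optimal law, the shift has bounded Fisher information. Fluctuations of this shape therefore occur, and station $i$ cannot respond to them.

### 4.2 Asymptotic behaviour of the tradeoff curve

Define $\theta_l=1$ for $l\le r/2$, $\theta_l=1+\vartheta$ for $r/2<l\le r$, and $\theta_l=0$ for $l>r$, where

$$
\vartheta=\sum_{l>r}l^{-2}\Big/\sum_{r/2<l\le r}l^{-2}\le2 .
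$$

The extra weight compensates for the unseen queues, in that $\sum_l(\theta_l-1)/l^2=0$. Put

$$
h_r=\sum_{i=1}^m\sum_{l=1}^r\theta_l\log s_{i,i+l}.
$$

**Proposition 4.2.** *Let $m\ge4r$. Under the density proportional to $e^{2h_r}$ on $\Sigma_m$, we have $\mathbb Eq_i^{-2}\le C$ and $\mathbb E(\partial_ih_r)^2\le\kappa_m^*+C_*/r^2$, with absolute constants $C$ and $C_*$.*

The proof is in Appendix A.3.

We next turn such densities into policies, in a form that also serves for LINE. Let $W$ be smooth near $\mathcal X$, and bounded above in the case of CYCLE. Assume that $U_j=\partial W/\partial q_j$ extends continuously to the points of $\overline{\mathcal X}$ with $q_j>0$, and that $|U_j|\le C_0/q_j$. Given $\zeta,\eta>0$, $\gamma\ge0$ and scales $R_j\ge1$, put

$$
B(t)=\zeta\log\frac t{t+\eta}-\gamma t-\tfrac23\eta t^{3/2},\qquad b=B',\qquad b_j=b(q_j/R_j),
$$

$$
H=W+\sum_jB(q_j/R_j),\qquad P_j=\frac{\partial H}{\partial q_j}=U_j+\frac{b_j}{R_j}.
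$$

As $t\downarrow0$, $tb(t)\to\zeta$ and $t^2b'(t)\to-\zeta$. Thus, if $\zeta>\max(1,C_0)/\varepsilon$, then

$$
|b'|\le\varepsilon b^2+C,\qquad C_0/t\le\varepsilon|b|+C,\qquad t\le C(1+b^2).\tag{4}
$$

Fix $0<\tau<\min(\frac12,\mu_{\max}/\lambda-1)$, and let $[\,\cdot\,]$ denote projection on $[-\tau,\tau]$. Put $\tilde P_j=[P_j(q/L)/L]$, with $\tilde P_j=\tau$ when $q_j=0$. The policy is

$$
\mu_i(q)=\lambda\big(1+\alpha\tilde P_{i+1}-(1-\alpha)\tilde P_i\big)\mathbf 1\{q_i>0\}.\tag{5}
$$

For CYCLE take $\alpha=\frac12$ and $R_j=1$. For LINE take $0<\alpha<\frac12$ and $P_{n+1}=\tilde P_{n+1}=0$. Let $\rho=\sqrt{\alpha/(1-\alpha)}$.

**Lemma 4.3.** *There is $\varepsilon\in(0,\frac1{10}]$, depending only on $n$ for CYCLE and only on $\alpha$ for LINE, such that the following holds when $\zeta>\max(1,C_0)/\varepsilon$. For large $L$ the policies (5) are positive recurrent and satisfy the hypotheses of Lemma 3.2. Along any subsequence given by that lemma, for $1\le i\le n$,*

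$$
u_i=\alpha P_{i+1}-(1-\alpha)P_i,\qquad L^2\mathbb E\Phi(\mu_i)\to\sigma\!\int u_i^2\psi^2,\qquad \mathbb Eq_i/L\to\int q_i\psi^2 .
$$

*Moreover $(\partial_iH)_i\in\mathcal G$, and*

$$
\sum_j\rho^jR_j^{-3}\int|b_j|^3\psi^2\le C\sum_j\rho^jR_j^{-3}.\tag{6}
$$

*For LINE, $C$ does not depend on $n$ or the $R_j$.*

The proof is in Appendix A.4.

**Proposition 4.4.** *For CYCLE with $n\ge4r$, $\ \underline\kappa_{n,\infty}=\overline\kappa_{n,\infty}=\kappa_n^*$, and*

$$
\kappa_n^*+\epsilon_0/r^2\le\underline\kappa_{n,r}\le\overline\kappa_{n,r}\le\kappa_n^*+C_*/r^2 .
$$

The proof is in Appendix A.5.

## 5 Analysis of LINE

### 5.1 Asymptotic lower bound

**Proposition 5.1.** *For LINE with $n\ge4r$,*

$$
\underline\kappa_{n,\infty}\ge\frac{\pi^2}3-\frac8n,\qquad \underline\kappa_{n,r}\ge\frac{\pi^2}3+\frac{\epsilon_0}{r^2}-\frac8n .
$$

The proof, in Appendix A.6, closes the line with one auxiliary queue.

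### 5.2 Asymptotic behaviour of the tradeoff curve

The upper bound is harder for LINE, because the arrivals cannot be controlled and every station must eventually follow them. We place a few long queues at the entrance to smooth the flow, and take $\alpha$ slightly below $\frac12$. We do not have a formula for the stationary law. An entropy identity shows that, beyond the entrance, it is locally close to the intended law.

**Proposition 5.2.** *For LINE and every $r\ge1$, $\ \limsup_{n\to\infty}\overline\kappa_{n,r}\le\pi^2/3+C_*/r^2$.*

The proof is in Appendix A.7.

*Proof of Theorem 3.1.* For CYCLE, use Proposition 4.4 and $3<\kappa_n^*<4$.

For LINE, $\overline\kappa_{n,\infty}\le\overline\kappa_{n,r'}$ for every $r'$. Propositions 5.1 and 5.2 therefore show that $\underline\kappa_{n,\infty}$ and $\overline\kappa_{n,\infty}$ both tend to $\pi^2/3$. For large $n$ they give

$$
\frac{\epsilon_0}{2r^2}\le\underline\kappa_{n,r}-\overline\kappa_{n,\infty}\le\overline\kappa_{n,r}-\underline\kappa_{n,\infty}\le\frac{2C_*}{r^2}.
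$$

This proves the statement about cost. Since $V_{n,r}$ is non-increasing, all limit points of $VQ_{n,r}(V)^2/\sigma$ as $V\downarrow0$ lie in $[\underline\kappa_{n,r},\overline\kappa_{n,r}]$. The statement about queue length follows after adjusting $C_1$ and $C_2$. ∎

## 6 Summary and Conclusions

Under C1 and C2, the large-$L$ limit points of $L^2V_{n,r}(L)/\sigma$ are as follows.

| Network | Centralized | Radius $r$ |
|---|---|---|
| CYCLE, $n\ge4r$ | $\frac{\pi^2}3(1-n^{-2})$ | $\frac{\pi^2}3(1-n^{-2})+\Theta(r^{-2})$ |
| LINE, as $n\to\infty$ | $\frac{\pi^2}3$ | $\frac{\pi^2}3+\Theta(r^{-2})$ |

Three questions remain open. The limit $L\to\infty$ is taken at fixed $n$, so we have not determined the price of locality at fixed $L$. We have not shown that $r^2$ times the loss converges. Finally, the lower bound concerns functions of the current state, and we do not know whether stations that remember their local history can do better in order.

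## Appendix A Proofs

### A.1 Proof of Lemma 3.2

Use $d$ free coordinates, omitting one queue for CYCLE. Extend the stationary distribution $p$ by zero to $\mathbb Z^d$, and put $t_i=\sqrt{p(q+d_i)/p(q)}$. A finite mean implies $\mathbb E|\log p|<\infty$, so stationarity gives $\sum_i\mathbb E\mu_i\log t_i=0$. Now

$$
\mu\log t\le\mu\log(\mu/\lambda)-\mu+\lambda t\le(\mu-\lambda)^2/\lambda+\lambda(t-1).
$$

Therefore

$$
\sum_{i,q}\Big(\sqrt{p(q+d_i)}-\sqrt{p(q)}\Big)^2=2\sum_i\mathbb E(1-t_i)=O(L^{-2}).
$$

Let $\psi_L(y)=L^{d/2}\sqrt{p(\lfloor Ly\rfloor)}$. The $d_i$ generate $\mathbb Z^d$, so translation by $z$ changes $\psi_L$ by at most $C(|z|+1/L)$ in $L^2(dy)$. The densities $\psi_L^2$ are tight. By the Kolmogorov–Riesz theorem, a subsequence converges in $L^2(dy)$ to some $\psi\in H^1(\mathbb R^d)$. This limit vanishes outside the convex set $\overline{\mathcal X}$, so it belongs to $H_0^1(\mathcal X)$.

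*(a)* Put $u_{i,L}=L(\mu_i(\lfloor Ly\rfloor)/\lambda-1)$. Along a further subsequence, $u_{i,L}\psi_L$ converges weakly in $L^2(dy)$ to some $v_i$. Setting $u_i=v_i/\psi$ on $\{\psi>0\}$ gives the first assertion.

By C1 and C2, $\sup_\mu\{t(\mu-\lambda)-\Phi(\mu)\}=t^2/(2c''(\lambda))+o(t^2)$. For bounded continuous $f$ this gives, uniformly,

$$
L^2\Phi(\mu_i)\ge\sigma(2u_{i,L}f-f^2)-o(1).
$$

Integrate, pass to the limit, and take the supremum over $f$.

*(b)* Apply stationarity to $f(q/L)$, with $f\in C_c^\infty(\mathbb R^d)$. Taylor's formula and $\sum_id_i=0$ give

$$
\sum_i\int\big(u_i\partial_if+\tfrac12\partial_i^2f\big)\psi^2=0 .
$$

We use the following theorem of Bogachev and Röckner [21]. Suppose a probability measure $\nu$ on a Euclidean space and a vector field $v\in L^2(\nu)$ satisfy $\int(\frac12\Delta f+v\cdot\nabla f)\,d\nu=0$ for all $f\in C_c^\infty$. Then $\nu=\psi^2dx$ with $\psi\in H^1$, and $\nabla\psi/\psi$ is the orthogonal projection of $v$ on the closure of these gradients.

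Apply it on $\{x:\sum_ix_i=0\}$, which parametrizes the affine hull of $\mathcal X$ through the displacement $\sum_ix_id_i$. The component of $u$ along $(1,\dots,1)$ is orthogonal to $\mathcal G$ pointwise. This proves (b).

*(c)* Fix $i$. For CYCLE, omit a queue that station $i$ does not see. If there is none, there is nothing to prove. By (a), the limit does not depend on this choice.

Let $F$ be bounded, with conditional mean zero under $\psi^2$ given the queues seen by $i$. Let $u_{i,L}^A$ be the projection of $u_{i,L}$ on $[-A,A]$. Then $\int u_{i,L}^AF\psi^2=0$ and $\int|u_{i,L}-u_{i,L}^A|\psi_L^2\le C/A$. Since $\psi_L^2\to\psi^2$ in $L^1$, letting $L\to\infty$ and then $A\to\infty$ gives $\int u_iF\psi^2=0$. Hence $u_i$ is a function of those queues. ∎

### A.2 Proof of Proposition 4.1

Write $\langle F_i\rangle=m^{-1}\sum_i\mathbb EF_i$. By (3) and Jensen's inequality,

$$
\langle(u_i-S_i)^2\rangle+\langle(S_i-u_i^*)^2\rangle\le\epsilon .\tag{7}
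$$

Thus $\epsilon\ge0$ and $\langle(u_i-u_i^*)^2\rangle\le2\epsilon$. We may assume $\epsilon\le r^{-2}/2$. Then $\langle q_i^{-2}\rangle\le16$ by (3). Since $\langle s_{i,i+l}\rangle\le l$, convexity gives

$$
l^{-2}\le\langle s_{i,i+l}^{-2}\rangle\le16\,l^{-2}.\tag{8}
$$

Let $\phi_l=(1-|l-2r|/r)_+$ for $0\le l<m$, extended periodically. Its sum over a period is $r$. Define

$$
D_i=\sum_{l=0}^{m-1}\phi_l\,\partial_{i+l},\qquad Z_i=D_i\Psi/\Psi,\qquad Z_i^*=D_ih^* .
$$

The direction $D_i$ changes only $q_{i+r+1},\dots,q_{i+3r}$. Since $m\ge4r$, station $i$ sees none of these. Integrating $D_i(\Psi^2)$ along lines, after truncating $u_i$, therefore gives $\mathbb Eu_iZ_i=0$.

Integration by parts gives $\mathbb ED_iu_i^*=-2\mathbb Eu_i^*Z_i$. This integration by parts and the next extend from $C_c^\infty$ by Hardy's inequality, since the second derivatives of $h^*$ are bounded by $C\sum_jq_j^{-2}$. From (2) and (8),

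$$
\frac1{9r}\le\sum_{l=r+1}^{3r-1}\frac{\phi_l}{l^2}\le\langle D_iu_i^*\rangle=2\langle(u_i-u_i^*)Z_i\rangle\le2\sqrt{2\epsilon}\,\langle Z_i^2\rangle^{1/2}.\tag{9}
$$

It remains to bound $\langle Z_i^2\rangle$. Put $\Delta_l=\sum_{j=1}^m(\phi_j-\phi_{j+l})^2\le\min(2l^2/r,\,2r)$. Integration by parts, (2) and (8) give

$$
2\langle Z_i^*Z_i\rangle=-\langle D_i^2h^*\rangle=\sum_{l\ge1}\Delta_l\langle s_{i,i+l}^{-2}\rangle\le16\Big(\sum_{l\le r}\frac2r+\sum_{l>r}\frac{2r}{l^2}\Big)\le64 .
$$

By (7) and the triangle inequality, $\langle(Z_i-Z_i^*)^2\rangle\le r^2\epsilon\le1$. Since $Z_i^2\le2Z_i^*Z_i+(Z_i-Z_i^*)^2$, we obtain $\langle Z_i^2\rangle\le65$. Now (9) gives $r^2\epsilon\ge1/(648\cdot65)>\epsilon_0$. ∎

### A.3 Proof of Proposition 4.2

All constants in this proof are absolute. The function $e^{h_r}$ is Lipschitz and vanishes on the boundary. By (3) and cyclic symmetry, $\mathbb E(\partial_0h_r)^2=\kappa_m^*+\mathbb Ew^2$, where

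$$
w=\sum_{l\ge1}(\theta_l-1)\Big(\frac1{s_{0,l}}-\frac1{s_{-l,0}}\Big).
$$

We must show that $\|w\|\le C/r$. We use three standard facts.

- Marginals of log-concave functions are log-concave [22].
- A log-concave random variable satisfies $\|s-\mathbb Es\|_t\le C_t\sqrt{\operatorname{Var}s}$ [23].
- For a density $e^{-F}$ on a convex domain with $\nabla^2F$ positive definite, $\operatorname{Var}f\le\mathbb E[\nabla f^{\mathsf T}(\nabla^2F)^{-1}\nabla f]$ [22].

*Step 1: moments.* By symmetry $\mathbb Eq_1=1$. Since $e^{2h_r}/q_1^2$ is log-concave, $q_1$ has density $t^2G(t)$ with $G$ log-concave. The gamma density $\frac{27}2t^2e^{-3t}$ has the same mass and mean, and the set where it is smaller is an interval. It therefore dominates the law of $q_1$ in convex order. Thus $\mathbb Eq_1^2\le4/3$ and $\mathbb Eq_1^{-5/2}\le C$. By convexity,

$$
\mathbb Es_{0,l}^2\le\tfrac43l^2,\qquad\|1/s_{0,l}\|_{5/2}\le C/l .
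$$

The Hessian of $-2h_r$ is $2\sum_{i,l}\theta_l\,s_{i,i+l}^{-2}\,\nabla s_{i,i+l}\otimes\nabla s_{i,i+l}$. The variance inequality and Cauchy–Schwarz give, for constants $f_{il}$,

$$
\operatorname{Var}\Big(\sum_{i=1}^m\sum_{l\le r}f_{il}s_{i,i+l}\Big)\le\frac23\sum_{i,l}l^2f_{il}^2 .\tag{10}
$$

In particular $\operatorname{Var}s_{0,l}\le\frac23l$. This also holds for $l\ge m$, because a full period has constant sum. For $s=s_{0,l}$ or $s_{-l,0}$, Hölder's inequality now gives

$$
\|(s-l)^2/s\|\le\|s-l\|_{20}^2\,\|1/s\|_{5/2}\le C.\tag{11}
$$

*Step 2: linearization.* Put $a_l=(\theta_l-1)/l^2$. Then $\sum_la_l=0$ and $|a_l|\le8/\max(l,r)^2$. Use

$$
\frac1s=\frac1l-\frac{s-l}{l^2}+\frac{(s-l)^2}{l^2s}.
$$

With $\Lambda=\sum_la_l(s_{0,l}-s_{-l,0})$, (11) yields $\|w+\Lambda\|\le C\sum_l|a_l|\le C/r$. Also $\mathbb E\Lambda=0$.

*Step 3: the linear term.* Since $\sum_la_l=0$,

$$
A_j:=\partial_j\Lambda=-\sum_la_l\big(\mathbf 1\{j\equiv l\}+\mathbf 1\{j\equiv-l\}\big),
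$$

with congruences modulo $m$. Hence $|A_j|\le C/r^2$ and $\sum_j|A_j|\le C/r$, so $\sum_jA_j^2\le C/r^3$.

For $\omega\in\frac{2\pi}m\mathbb Z\cap(-\pi,\pi]$, the Fourier transform satisfies

$$
|\hat A(\omega)|=2\Big|\sum_la_l(1-\cos l\omega)\Big|\le C|\omega| .
$$

Also

$$
\Gamma(\omega):=\sum_{l\le r}\frac{4\sin^2(l\omega/2)}{l^2}\ge\frac4{\pi^2}\min(r\omega^2,|\omega|).
$$

Define $v$ by $\hat v=\hat A/\Gamma$ and $\hat v(0)=0$, and put $f_{il}=(v_i-v_{i+l})/l^2$. Then $\partial_j\sum_{i,l}f_{il}s_{i,i+l}=A_j$ for every $j$, so this sum differs from $\Lambda$ by a constant. By (10),

$$
\operatorname{Var}\Lambda\le\frac1m\sum_{\omega\ne0}\frac{|\hat A(\omega)|^2}{\Gamma(\omega)} .
$$

There are at most $m/r$ nonzero frequencies with $|\omega|<1/r$, and each summand there is at most $C/r$. By Parseval's identity, the other frequencies contribute at most $Cr\sum_jA_j^2$. Hence $\operatorname{Var}\Lambda\le C/r^2$. ∎

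### A.4 Proof of Lemma 4.3

Put $\ell_j=R_jL$ and $\beta_j(x)=[b(x/\ell_j)/\ell_j]$, with $\beta_j(x)=\tau$ for $x\le0$. Write $\beta_j=\beta_j(q_j)$ and $z_j=|\beta_j|^3$. From (4),

$$
|\tilde P_j-\beta_j|\le\varepsilon|\beta_j|+C/\ell_j,\qquad|\beta_j(q_j-1)-\beta_j|\le4\varepsilon\beta_j^2+C/\ell_j^2 .\tag{12}
$$

Let $F=\sum_j\rho^jG_j(q_j)$, where $G_j(0)=0$ and $G_j(x+1)-G_j(x)=-\beta_j(x)|\beta_j(x)|$ for $x\ge-1$.

If $q_i=0$, the forbidden move $d_i$ would not decrease $F$, because $\beta_i=\tau$ and $\rho\le1$. To bound the drift $\mathcal AF$ from above, we may therefore drop the indicators in (5). The net drift of $q_j$, divided by $\lambda$, is then $\tilde P_j-(1-\alpha)\tilde P_{j-1}-\alpha\tilde P_{j+1}$. The exception is $j=1$ in LINE, where it is $(1-\alpha)\tilde P_1-\alpha\tilde P_2$.

Let $N_j$ be the same expression with $\beta$ in place of $\tilde P$. By (12) and Young's inequality,

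$$
\lambda^{-1}\mathcal AF\le-\sum_j\rho^j\beta_j|\beta_j|N_j+C_\alpha\varepsilon\sum_j\rho^jz_j+C\sum_j\rho^j\ell_j^{-3},
$$

where $C_\alpha$ depends only on $\alpha$.

For LINE, apply $\beta_j^2|\beta_l|\le\frac23z_j+\frac13z_l$ to the first sum. The coefficient of $\rho^jz_j$ is at most $-\frac13\big(1-2\sqrt{\alpha(1-\alpha)}\big)$ for $j\ge2$, and at most $-\frac13(2-4\alpha)$ for $j=1$. Both are negative.

For CYCLE, the first term equals

$$
-\tfrac12\sum_j(\beta_j|\beta_j|-\beta_{j+1}|\beta_{j+1}|)(\beta_j-\beta_{j+1})\le-\tfrac14\sum_j|\beta_j-\beta_{j+1}|^3 .
$$

The longest queue lies in $[L,nL]$, so its $|\beta_j|$ is $O(1/L)$. The term is thus at most $-a_n\sum_jz_j+O(L^{-3})$, with $a_n>0$ depending only on $n$.

In both cases a sufficiently small $\varepsilon$ gives, for some $a>0$,

$$
\mathcal AF\le-a\sum_j\rho^jz_j+C\sum_j\rho^j\ell_j^{-3}.\tag{13}
$$

For LINE, these constants do not depend on $n$ or the $R_j$.

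Now fix $n$ and the $R_j$. For LINE, some $\beta_j$ equals $-\tau$ whenever $q$ lies outside a box of side $O(L^3)$. There $\mathcal AF$ is at most a negative constant when $L$ is large. The chain is irreducible and $F$ is bounded below, so Foster's criterion gives positive recurrence. For CYCLE the chain is finite and irreducible. In either case (13) gives

$$
\sum_j\rho^j\mathbb Ez_j\le C\sum_j\rho^j\ell_j^{-3}.\tag{14}
$$

Since $z_i=\tau^3$ when $q_i=0$, it follows that $\mathbb E|\mu_i-\lambda|^3=O(L^{-3})$.

For LINE we also need uniform integrability of $q/L$. The function $F$ has bounded jumps, and $F\ge a'\sum_jq_j-O(L^3)$ for some $a'>0$. For a suitable $F_0=O(L^3)$ and $a''>0$, the drift of $(F-F_0)_+^2$ is at most $-a''(F-F_0)_++O(1)$. Hence $\mathbb E(q_j-CL^3)_+=O(1)$. By (4), $\min(q_j/L,L^2)\le C(1+L^2\beta_j^2)$, which is bounded in $L^{3/2}$ by (14). These two bounds give uniform integrability as $L\to\infty$.

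Lemma 3.2 now applies. As a function of $q/L$, $L(\mu_i/\lambda-1)$ converges locally uniformly on $\mathcal X$ to $\alpha P_{i+1}-(1-\alpha)P_i$. The moment bounds give the stated limits, and Fatou's lemma turns (14) into (6).

Finally, $\zeta>C_0$ ensures that $H\to-\infty$ at the boundary and at infinity. Smooth truncations of $H$ from below are therefore compactly supported, up to additive constants. Their gradients converge to $(\partial_iH)_i$ in $L^2(\psi^2)$, by (4) and (6). ∎

### A.5 Proof of Proposition 4.4

For the lower bounds, apply Lemma 3.2 to policies approaching $\underline\kappa_{n,r}$, which we may assume finite. By part (b),

$$
\sum_i\mathbb Eu_i^2=\sum_i\mathbb E\big[(u_i-S_i)^2+S_i^2\big],\qquad S_i=\partial_i\psi/\psi.\tag{15}
$$

Parts (a) and (c) and Proposition 4.1 give the lower bounds for finite $r$ and for $r=\infty$.

For the upper bounds, use Lemma 4.3 with $\gamma=0$ and with $W=2h_r$ or $W=2h^*$. In the first case the policy (5) has radius $r$. In the second, write $\sin(\pi s/n)$ as $s(n-s)$ times a smooth positive function on $[0,n]$. On $\Sigma_n$, this expresses $h^*$ as $\sum_i\sum_{l<n}\log s_{i,i+l}$ plus a function with bounded derivatives. So $|U_j|\le C_0/q_j$ in both cases.

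The limiting control $u=(\frac12\partial_iH)_i$ belongs to $\mathcal G$. By Lemma 3.2(b) it equals $(\partial_i\psi/\psi)_i$, so $\psi^2\propto e^H$. In particular $\int u_i\psi^2=0$, and the throughput is $\lambda(1+o(1/L))$. Multiplying all rates by one factor $1+o(1/L)$ makes it exactly $\lambda$. This changes neither the stationary law nor the limiting cost.

Now let $\eta\downarrow0$ with $\zeta$ fixed. Dominated convergence applies, because $|b(t)|\le\zeta/t+\sqrt t$ for $\eta\le1$ and $e^W/q_j^2$ is integrable. The limiting value of $L^2\mathbb E\Phi(\mu_i)/\sigma$ tends to $\mathbb E(\frac12\partial_iW)^2$ under the density proportional to $e^W$. Proposition 4.2 and (3) complete the proof. ∎

### A.6 Proof of Proposition 5.1

Take a limit $(\psi,u)$ as in the first paragraph of A.5. Insert a queue $q_0$ between station $n$ and station $0$, and put $\Psi=\chi(q_0)\psi$. Here $\chi^2$ is the probability density proportional to $t^3e^{-4t}$. Under this density $q_0$ has mean $1$, while $\chi'/\chi$ has mean $0$ and variance $2$.

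On the resulting cycle, $\mathbb ET\le n+1$, and the unchanged controls still have radius $r$. Only $S_0$ and $S_n$ change, by the term $\mp\chi'/\chi$, which is independent of $q_1,\dots,q_n$. The right side of (15) therefore increases by $8$. Proposition 4.1 gives

$$
n\underline\kappa_{n,r}+8\ge(n+1)\big(\kappa_{n+1}^*+\epsilon_0/r^2\big)\ge n\big(\pi^2/3+\epsilon_0/r^2\big).
$$

For $r=\infty$, omit the terms containing $\epsilon_0$. ∎

### A.7 Proof of Proposition 5.2

Fix $\delta>0$ and put $K=\pi^2/3+C_*/r^2$.

*Step 1: a block.* Let $M=m+r$ and $\gamma=1+2\sum_l\theta_l$. Give a cycle of $M$ queues the density proportional to $e^{2h_r-\gamma T}$ on $(0,\infty)^M$. By homogeneity, $T$ has a gamma law with shape $M\gamma$ and mean $M$. It is independent of $Mq/T$, which has the law in Proposition 4.2. Thus, as $m\to\infty$,

$$
\mathbb Eq_j=1,\qquad\mathbb Eq_j^{-2}\le C,\qquad\mathbb E(\partial_jh_r)^2\le K+o(1).
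$$

Freeze the last $r$ queues at a value $y$, and let $W_y$ be $2h_r$ as a function of $q_1,\dots,q_m$. No term of $h_r$ reaches across the frozen queues. So $U_j=\partial W_y/\partial q_j$ depends only on the $q_l$ with $|l-j|<r$. Also $0\le U_j\le C_0/q_j$, with $C_0=2\sum_ll\theta_l$.

For a density $\nu$ on $(0,\infty)^m$, with $P_j=\partial\log\nu/\partial q_j$, define

$$
X=\frac1m\mathbb E_\nu\Big[P_1^2+P_m^2+\sum_{j<m}\big(\alpha P_{j+1}-(1-\alpha)P_j\big)^2\Big],\qquad Y=\frac1m\sum_j\mathbb E_\nu q_j .
$$

First take $\alpha=\frac12$, and let $\nu$ be the conditional law given $y$. The average of $X$ over $y$ is at most $K+o(1)$, and the average of $Y$ is $1$. Hölder's inequality applied to $X^{1/3}Y^{2/3}$ gives $m$ and $y$ with

$$
XY^2<K+\delta.\tag{16}
$$

Next move $\alpha$ slightly below $\frac12$, and choose $\varepsilon$ and $\zeta$ by Lemma 4.3. Replace $\nu$ by the density proportional to $\exp(W_y+\sum_jB(q_j))$. For small $\eta$, (16) persists by dominated convergence. All these parameters are now fixed, and constants below are independent of $n$.

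*Step 2: the policy.* Let $R=n^{3/4}$. Choose $k\in[\log^2n,\log^2n+m)$ so that $m$ divides $n-k$. The first $k$ queues form the entrance and have $R_j=R$. The others have $R_j=1$ and are divided into blocks of length $m$. Let $W$ be the sum of one copy of $W_y$ for each block. The policy (5) has radius $r$.

Let $(\psi,u)$ be any of its limits as $L\to\infty$. Expectations below are under $\psi^2$. By (6), for large $n$,

$$
\|P_1\|\le C(R^{-3}+\rho^k)^{1/3}\le C/R .
$$

*Step 3: an entropy identity.* Put $\Pi_j=2\psi^{-1}\partial\psi/\partial q_j$ and $g_j=\Pi_j-P_j$. Set $\Pi_j=P_j=g_j=0$ for $j=0$ and $j=n+1$. For $f\in C_c^\infty(\mathbb R^n)$, integration by parts and telescoping give

$$
\sum_{i=0}^n\mathbb E\big[(\Pi_i+\Pi_{i+1})\,\partial_if\big]=0 .
$$

Also $\partial_i\psi/\psi=\frac12(\Pi_{i+1}-\Pi_i)$. By Lemma 3.2(b), the vector with entries

$$
u_i-\alpha\Pi_{i+1}+(1-\alpha)\Pi_i=-\tfrac12(g_{i+1}-g_i)+\big(\tfrac12-\alpha\big)(g_i+g_{i+1})-\alpha P_1\mathbf 1\{i=0\}
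$$

is therefore orthogonal to $\mathcal G$. The vector $(g_{i+1}-g_i)_i=(2\partial_i\psi/\psi-\partial_iH)_i$ belongs to $\mathcal G$. In the inner product of these two vectors, the middle term telescopes to zero. With $I=\sum_i\|g_{i+1}-g_i\|^2$, we get

$$
\tfrac12I=-\alpha\,\mathbb EP_1g_1\le\tfrac12\|P_1\|\sqrt I .
$$

Consequently

$$
\|g_j\|\le\sqrt{jI}\le C\sqrt j/R .\tag{17}
$$

*Step 4: cost and queue length.* For bounded Lipschitz $\xi$, integration by parts gives

$$
\mathbb E\big[\partial\xi/\partial q_j+\xi P_j\big]=-\mathbb E\,\xi g_j .\tag{18}
$$

By truncation, (4) and (6), we may take $\xi=\operatorname{sign}(b_j)(|b_j|-A)_+$ with $A\ge0$. Multiplying (18) by $R_j$ and using (4) gives

$$
(1-\varepsilon)\,\mathbb E|\xi b_j|\le\mathbb E\big[(\varepsilon b_j^2+C+C|\xi|)\mathbf 1\{|b_j|>A\}\big]+R_j\|g_j\|\,\|\xi\| .
$$

Since $b_j^2\le2\xi^2+2A^2$ and $\varepsilon\le\frac1{10}$,

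$$
\mathbb E(|b_j|-A)_+^2\le C(1+A^2)\Pr\{|b_j|>A\}+CR_j^2\|g_j\|^2 .\tag{19}
$$

For an entrance queue, (17) and (19) with $A=0$ give $\mathbb Eb_j^2\le Ck$. Hence $\mathbb Eq_j\le CRk$ and $\mathbb EP_j^2\le Ck/R^2$. The entrance contributes $o(n)$ to both total queue length and total cost.

For a block queue, $\|g_j\|\le Cn^{-1/4}$. Choose any block and any limit $(\psi,u)$ for each $n$. By (19) with $A=0$, the laws of these blocks are tight in $(0,\infty)^m$. By (18), every weak limit satisfies $\mathbb E[\partial\xi/\partial q_j+\xi P_j]=0$ for all $j$ and all $\xi\in C_c^\infty((0,\infty)^m)$. It is therefore $\nu$. Moreover, (19) gives

$$
\limsup_n\mathbb E(|b_j|-A)_+^2\le C(1+A^2)\,\nu\{|b_j|\ge A\}\longrightarrow0\qquad(A\to\infty).
$$

Both $q_j$ and $P_j^2$ are at most $C(1+b_j^2)$. The expectations defining $X$ and $Y$ thus converge to their values under $\nu$, uniformly over blocks and limits.

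For a station at a block boundary, use $u_i^2\le P_i^2+P_{i+1}^2$. Altogether, as $n\to\infty$,

$$
\frac1n\sum_i\mathbb Eu_i^2\le X+o(1),\qquad\frac1n\sum_i\mathbb Eq_i\le Y+o(1).
$$

Given a constraint $L'$ and any $Y'>Y$, run (5) with $L=L'/Y'$. For large $n$ and then large $L'$, Lemma 4.3 shows that this policy is feasible. It follows that $\limsup_n\overline\kappa_{n,r}\le XY'^2$. Let $Y'\downarrow Y$, use (16), and let $\delta\downarrow0$. ∎
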